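# Exact Incorrect-Decoding Exponents at Sum Capacity for Asynchronous Two-User Access over Gaussian and Positive Discrete Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider users that each send $L$ separately encoded packets of length $N$ to a receiver that may report a collision. The channel is Gaussian, or discrete memoryless with positive transition probabilities, and the frame offsets are known. We ask how fast the incorrect-decoding probability can decay in $N$ when the collision probability vanishes and the rates add up to the sum capacity. For synchronous users the exponent is zero. For two asynchronous users we determine its limit as $L\to\infty$, over all codes and receivers. On a discrete channel with a unique optimal input law, an offset of $\tau$ packets gives

$$\min\{I(X_1;Y|X_2)-R_1,\; I(X_2;Y|X_1)-R_2,\; \min(\tau,1-\tau)\,I(X_1;X_2|Y)\}.$$

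For $K$ users we find the limit in two discrete cases: modulo-additive channels, and channels with a unique optimal input law, small offsets and rates strictly inside the sum-rate face. Evenly staggered Gaussian users with equal rates and equal power $P$ come within a factor $(1+P)(1+2P)$ of the best exponent of a user transmitting alone. On discrete channels with distinct offsets, the exponents that need no time sharing are attained by one affine code shared by all users, even when each packet selects its rate privately.

## I. Introduction

A random access receiver can fail in two ways. It can report a collision, which the link layer repairs by retransmission, or it can deliver a wrong message, which is far more costly. Coding theorems that separate these events were developed for slotted systems in [1]–[3]. Mirhosseini and Luo [4] carried the analysis over to the staggered packets produced by carrier sensing, and bounded a weighted sum of the incorrect-decoding, collision and miss-detection probabilities for frames of $L$ packets per user. Their bounds are achievability results. They leave open how reliable the output can be, and whether staggering helps or hurts.

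With block codes, protection against wrong outputs is paid for in rate. Forney's erasure exponent [5] vanishes at capacity, and on a positive discrete channel so does the optimal exponent with full feedback [6]. The closest work on staggered packets is that of Csiszár, Farkas and Kói [7]. They derived achievable exponents without a collision option, showed that a deliberate offset can beat every synchronous code, and related asynchronous codes to trellis codes. They also noted that no upper bounds on asynchronous reliability were available.

This paper shows that staggering can provide exponential protection at a vanishing cost in throughput. For two users on a Gaussian or positive discrete channel, we find the optimal exponent in the limit of long frames, at every positive rate pair on the boundary of the capacity region. For example, take the noisy modulo-two adder at sum capacity, with equal rates and an offset of half a packet. The optimal exponent equals the rate of one user. This is the protection that a checksum as long as the whole message would give, although no checksum is sent. We then treat several cases with more users, and a setting with private rate selection and a shared codebook.

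The basic achievability argument uses Forney's decoder and the error patterns of [7]. It is the multiple-access counterpart of results on convolutional codes with repeat request [8]–[10]. The main step is the converse, which holds for arbitrary codebooks. It adds a little noise to the output of a long window of packets, finds competing messages there, and carries them back to the actual output by reversibility. The noise operators involved were used for other converses by Liu, van Handel and Verdú [11].

## II. Frame Synchronous Transmission

There are $K$ users, indexed by $[K]$, and a memoryless channel $W$ of one of two kinds.

- **(D)** The alphabets are finite, and $W(y|x_1,\dots,x_K)\ge\omega>0$ for all arguments.
- **(G)** $Y=X_1+\dots+X_K+Z$ with $Z\sim\mathcal N(0,1)$. Every codeword of user $k$ has energy at most $NP_k$.

Logarithms are natural and $\mathsf C(x)=\frac12\log(1+x)$. We write "whp" for "with probability tending to one as $N\to\infty$."

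A frame contains $L$ consecutive packets of length $N$ from each user. Each packet of user $k$ carries an independent message, uniform on $M_k$ values, where $N^{-1}\log M_k\to R_k>0$. The codebooks are arbitrary and may change from packet to packet, but a codeword depends only on the message of its own packet. For a set $A$ of users or of packets, $R(A)$ is the sum of their rates.

The receiver observes the whole frame and either outputs all $KL$ messages or reports a collision. Let $P_{\rm c}$ be the collision probability and $P_{\rm i}$ the probability of an incorrect output. An exponent $E>0$ is *achievable* if some sequence of codes satisfies

$$P_{\rm c}\to0,\qquad P_{\rm i}\le e^{-NE}\quad\text{for all large }N .$$

Let $E_L(\boldsymbol R)$ be the supremum of the achievable exponents, or zero if there are none. As in [7], the exponent is normalized by the packet length.

In case (D), a product input law has the *information vector* $f(A)=I(X_A;Y|X_{A^c})$, $A\subseteq[K]$. Let $\mathcal F$ be the convex hull of these vectors, which is compact. The capacity region consists of the $\boldsymbol R$ for which some $f\in\mathcal F$ satisfies $R(A)\le f(A)$ for all $A$. In case (G) the same description holds with $f(A)=\mathsf C(\sum_{k\in A}P_k)$. We denote the sum capacity by $C_\Sigma$.

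**Theorem 1.** *Suppose that the packets of all users are aligned. Then $E_L(\boldsymbol R)=0$ for every $L$ and every positive $\boldsymbol R$ on the boundary of the capacity region. Moreover, there is a $\delta_0>0$, independent of $L$, such that $E_L(\boldsymbol R)\le3\delta$ whenever $\delta=C_\Sigma-R([K])\in[0,\delta_0]$.*

*Proof.* See Appendix A.

## III. Frame Asynchronous Transmission

### A. Asynchronous System Model and Notations

User $k$ now starts after $T_k=\lfloor\tau_kN\rfloor$ symbols, where $0=\tau_1\le\dots\le\tau_K<1$. The offsets are known to the receiver and may be used in the code design. Before its first packet and after its last, a user sends fixed filler symbols that are part of the code. In case (G) this is equivalent to silence.

Put $\tau_{K+1}=1$ and $\lambda_j=\tau_{j+1}-\tau_j$. The packet boundaries cut time into segments. On segment $(\ell,j)$, which has relative length $\lambda_j$, users $k\le j$ send their $\ell$th packets and users $k>j$ send their $(\ell-1)$th packets. Segments with $\lambda_j=0$ are ignored. The $K$ packets with index $\ell$ form *round* $\ell$.

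A *profile* $f=(f_j)$ assigns an information vector to each type of segment. In case (D), $f_j\in\mathcal F$. In case (G),

$$f_j(A)=\mathsf C\Big(\sum_{k\in A}\pi_{kj}\Big),\qquad \pi_{kj}\ge0,\qquad \sum_j\lambda_j\pi_{kj}\le P_k .$$

Let $S\subset[K]\times\mathbb Z$ be a finite nonempty set of packets. Let $A_{\ell j}$ be the set of users whose packet on segment $(\ell,j)$ belongs to $S$. The *slack* of $S$ is

$$\sigma_f(S)=\sum_{\ell,j}\lambda_j\big[f_j(A_{\ell j})-R(A_{\ell j})\big]. \tag{1}$$

The rate terms in (1) add up to $R(S)$. We call $f$ *feasible* if $\sigma_f(S)\ge0$ for all $S$.

**Theorem 2.** *For channels (D) and (G), and every $L$,*

$$E_L(\boldsymbol R)\ge\sup_f\,\inf_S\,\sigma_f(S). \tag{2}$$

*Conversely, with an empty supremum read as zero,*

$$\limsup_{L\to\infty}E_L(\boldsymbol R)\le\sup_{f\ {\rm feasible}}\ \liminf_{|S|\to\infty}\sigma_f(S). \tag{3}$$

*Proof.* See Appendix B.

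The two bounds meet when the least slack is attained by arbitrarily large sets. For two users at sum capacity this always happens.

### B. Exponent for Two Users

Let $K=2$ and $\tau=\tau_2\in(0,1)$. Call a profile *optimal* if $f_1(\{1,2\})=f_2(\{1,2\})=C_\Sigma$. For such a profile put

$$I_k=\tau f_1(\{k\})+(1-\tau)f_2(\{k\}),\qquad \Delta_j=f_j(\{1\})+f_j(\{2\})-C_\Sigma .$$

**Theorem 3.** *Consider two users on a channel (D) or (G), with a positive rate pair on the boundary of the capacity region.*

*(a) If $R_1+R_2=C_\Sigma$, then $E_L(\boldsymbol R)\ge J$ for every $L$, and $\lim_{L\to\infty}E_L(\boldsymbol R)=J$, where*

$$J=\max_{f\ {\rm optimal}}\ \min\{I_1-R_1,\ I_2-R_2,\ \tau\Delta_1,\ (1-\tau)\Delta_2\}. \tag{4}$$

*(b) The limit in (a) is unchanged if the bound $e^{-NE}$ is imposed only on outputs that are wrong for user 1, while $P_{\rm c}+P_{\rm i}\to0$ is still required.*

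*(c) If $R_1+R_2<C_\Sigma$, then $\lim_{L\to\infty}E_L(\boldsymbol R)=0$.*

*Proof.* See Appendix C.

If a unique product law attains $C_\Sigma$ in case (D), then $\Delta_1=\Delta_2=I(X_1;X_2|Y)$, and (4) is the formula in the abstract. In case (G) with $P_1=P_2=P$, constant powers maximize all four terms by concavity. Hence

$$J=\min\big\{\mathsf C(P)-R_1,\ \mathsf C(P)-R_2,\ \min(\tau,1-\tau)\,[2\mathsf C(P)-\mathsf C(2P)]\big\}.$$

*Remark 1.* A frame lasts about $(L+\tau)N$ symbols, so its throughput is $C_\Sigma L/(L+\tau)$. By Theorem 1, a synchronous system with the same throughput has exponent $O(1/L)$. The encoders are equally short in both systems. The price of the gain is that the asynchronous receiver waits for the frame.

*Remark 2.* Positivity in (D) cannot simply be dropped. On a noiseless adder, a receiver that outputs only a uniquely consistent message tuple is never wrong.

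### C. Exponent for More Users

**Theorem 4.** *Consider a channel (D) with $R([K])=C_\Sigma$. In each case below, $E_L(\boldsymbol R)\ge J$ for every $L$, and $\lim_{L\to\infty}E_L(\boldsymbol R)=J$.*

*(a) The channel is $Y=X_1+\dots+X_K+Z$ on a finite abelian group, and the offsets are arbitrary. Number the packets of all rounds in order of their starting times $t_p$, measured in packet lengths, breaking ties by user. Then*

$$J=\min_{a\le b}\big\{C_\Sigma(1+t_b-t_a)-R(\{a,\dots,b\})\big\}.$$

*For equal rates and evenly spaced offsets, $J=(1-1/K)C_\Sigma$.*

*(b) A unique product law attains $C_\Sigma$, and its information vector satisfies $f(A)-R(A)\ge\gamma>0$ for all nonempty proper $A\subset[K]$. The offsets are small enough that*

$$J:=\sum_{k=1}^{K-1}(\tau_{k+1}-\tau_k)\,I(X_1,\dots,X_k;X_{k+1},\dots,X_K|Y)\le(1-\tau_K)\gamma .$$

*Proof.* See Appendix C.

The next theorem compares a fully loaded Gaussian channel with one that has no interference.

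**Theorem 5.** *Consider $K\ge2$ users on channel (G), with $P_k=P$, $\tau_k=(k-1)/K$ and $R_k=r:=\mathsf C(KP)/K$. Let $E^{\rm su}$ be the optimal exponent for one packet of rate $r$ and power $P$ sent alone. Put $\bar E=P-\sqrt{P(e^{2r}-1)}$. Then, for every $L$,*

$$\frac{\bar E}{(1+P)(1+2P)}\le E_L(\boldsymbol R)\le E^{\rm su}\le\bar E .$$

*Proof.* See Appendix D.

Thus $E_L/E^{\rm su}\to1$ as $P\to0$, uniformly in $K$ and $L$, however large the total power $KP$ is. For synchronous users the ratio is zero. Achievable single-user exponents in this regime go back to Forney [5] and Viterbi [12].

## IV. Discussion on Code Selection and User Identification

In [4], each packet selects its code without telling the receiver, and temporary identities give the users distinct codebooks. On discrete channels, private rate selection is compatible with the exponents above, and distinct offsets can replace the identities.

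Let $\{r_g:g\in\mathcal G\}$ be a finite menu of positive rates. The operation region $\mathcal R$ is the set of coding vectors in which every packet of each user $k$ has rate at most $R_k$. All other coding vectors form the collision region, so there is no margin.

We use one matrix $G$ with $N$ columns over a prime field $\mathbb F_q$, and identify $\mathcal G$ with a subset of $\mathbb F_q$. A packet with option $g$ and message $u\in\mathbb F_q^{\lceil Nr_g/\log q\rceil}$ forms the codeword

$$c=vG,\qquad v=(1,g,u,0,\dots,0). \tag{5}$$

User $k$ sends it symbol by symbol through a map $\phi_k:\mathbb F_q\to\mathcal X_k$, whose only role is to approximate that user's input law.

**Theorem 6.** *Consider a channel (D), a fixed $L$, and pairwise distinct offsets $T_k\in\{0,\dots,N-1\}$ with $T_k/N\to\tau_k$. Let the profile $f$ use one product input law on all segments, and let $0<E<\inf_S\sigma_f(S)$. Then there are $q$, maps $\phi_k$, and a sequence of matrices $G$, fillers and receivers with these properties for large $N$:*

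1. *For every coding vector in $\mathcal R$, the collision probability tends to zero, and the probability of outputting a wrong message or option is at most $e^{-NE}$.*
2. *For every coding vector outside $\mathcal R$, a collision is reported with probability at least $1-e^{-NE}$.*

*Proof.* See Appendix E.

This attains the optimal limits in Theorem 4 when the offsets are distinct, and in Theorem 3(a) when the optimal discrete input law is unique. The offsets may also differ by just one symbol. In that case the theorem applies to every rate vector that satisfies $R(A)<f(A)$ for all nonempty $A$. The observation that a small offset lets users share a linear code is due to Fengler, Lancho, Narayanan and Polyanskiy [13], who treated the binary adder channel.

## V. Conclusion

For two users on Gaussian and positive discrete channels, we determined the optimal incorrect-decoding exponent on the boundary of the capacity region, in the limit of long frames. It is zero under synchronism. Under asynchronism it is the least slack of a run of overlapping packets, maximized over profiles. For more users we obtained exact limits in two discrete cases and nearly matching bounds for weak Gaussian users. We have not determined the exponent for general channels with three or more users, where (2) and (3) can differ, or for channels with zero transition probabilities.

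## Appendix A: Proof of Theorem 1

We first prove a bound for one window of packets, with arbitrary offsets. The synchronous case is $\tau_1=\dots=\tau_K=0$.

Fix $L$ and a code sequence with $P_{\rm c}+P_{\rm i}\to0$. At each time the users' inputs are independent. In case (D), let $f_{\ell j}\in\mathcal F$ be the average of their information vectors over segment $(\ell,j)$. In case (G), let $\pi_{k\ell j}$ be the average variance of user $k$'s input on that segment, and put $f_{\ell j}(A)=\mathsf C(\sum_{k\in A}\pi_{k\ell j})$.

These quantities are bounded uniformly in $L$. Pass to a subsequence of $N$ along which they converge. For a set $S$ of packets in the frame, let $s(S)$ be (1) with $f_j$ replaced by the limit of $f_{\ell j}$.

**Lemma 1.** *We have $s(S)\ge0$. Moreover, for each $\kappa\ge2$ there are constants $\theta_0\in(0,1)$ and $b<\infty$, depending only on $\kappa$, the channel and the $\tau_k$, with the following property. Let $\emptyset\ne S_0\subseteq S$, and suppose that the output is wrong on $S_0$ with probability at most $e^{-NE}$. Then, whenever $s(S)<\sigma\le\theta_0R(S_0)$,*

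$$E\le\frac{\kappa}{\kappa-1}\,\sigma+b\,|S|\Big(\frac{\sigma}{R(S_0)}\Big)^2. \tag{6}$$

*Proof.* Put $\rho=R(S_0)$ and $\theta=\sigma/\rho$. Let $V_w$ be the law of the frame output $Y$ given all messages $w$.

**Step 1: A reference law and a subcode.** Given the messages $w_{S^c}$ outside $S$, define a product law $Q=\prod_tQ_t$ as follows.

In case (D), $Q_t$ is the conditional law of $Y_t$ given $w_{S^c}$.

In case (G), first subtract $\mathbb E[Y|w_{S^c}]$ from the output. Then $V_w=\mathcal N(x(w),I)$ with $\|x(w)\|^2\le4K|S|N\max_kP_k$. On segment $(\ell,j)$, take $Q_t=\mathcal N(0,\nu_t)$ with $\nu_t=1+\sum_{k\in A_{\ell j}}\pi_{k\ell j}$.

In both cases, independence of the messages gives

$$\mathbb E\,D(V_w\|Q)=N\big(R(S)+s(S)\big)+o(N).$$

The left side is at least $I(w_S;Y|w_{S^c})$, so Fano's inequality gives $s(S)\ge0$.

By Markov's inequality, the event

$$D(V_w\|Q)\le N\big(R(S)+\sigma\big) \tag{7}$$

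has probability at least $2a$, for some constant $a>0$. The values of $w_{S^c}$ given which (7) has probability at least $a$ therefore have total probability at least $a$. By Markov's inequality again, one of these values increases both $P_{\rm c}+P_{\rm i}$ and the probability of an output wrong on $S_0$ by a factor of at most $4/a$. Fix such a value.

From now on, $w$ is uniform on the set $\mathcal W$ of tuples that have this value of $w_{S^c}$ and satisfy (7). The receiver is correct whp, and its output is wrong on $S_0$ with probability $O(e^{-NE})$. With $U=U(w)=w_{S_0}$,

$$\log|\mathcal W|=NR(S)+o(N),\qquad H(U)\le N\rho+o(N),\qquad \max_u\mathbb P[U=u]\le e^{-N\rho+o(N)} .$$

Define

$$h_u(y)=\frac1{|\mathcal W|}\sum_{w:\,U(w)=u}\frac{V_w(y)}{Q(y)},\qquad h=\sum_uh_u,\qquad h_{-u}=h-h_u .$$

**Step 2: The output density.** Since the receiver is correct whp, the transmitted $w$ has posterior probability at least $1/2$ whp. On that event, $h(Y)\le2V_w(Y)/(|\mathcal W|Q(Y))$. Given $w$, the variance of $\log(V_w(Y)/Q(Y))$ is $O(N)$. By (7) and Chebyshev's inequality,

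$$h(Y)\le e^{N\sigma+o(N)}\quad\text{whp}. \tag{8}$$

**Step 3: Added noise.** Define a kernel $\Gamma$ from $Y$ to $Y'$ that acts independently on the coordinates. In case (D), it replaces $Y_t$ by a fresh sample from $Q_t$ with probability $\theta$. In case (G), it sets $Y'_t=\sqrt{1-\theta}\,Y_t+\sqrt{\theta\nu_t}\,Z'_t$ with $Z'_t$ standard normal. Write $\Gamma\varphi(y)=\mathbb E[\varphi(Y')|Y=y]$. We need three properties.

First, $\Gamma$ is reversible with respect to $Q$. If a law $\mu$ has density $\varphi$ with respect to $Q$, then $\mu\Gamma$ has density $\Gamma\varphi$.

Second,

$$D(\mu\Gamma\|Q)\le(1-\theta)D(\mu\|Q). \tag{9}$$

In case (G), this is the entropy contraction of the Ornstein–Uhlenbeck semigroup, which is equivalent to the Gaussian logarithmic Sobolev inequality [14]. In case (D), let $B$ be the random set of retained coordinates. Convexity and the chain rule give

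$$D(\mu\Gamma\|Q)\le\mathbb E_B\,D(\mu_B\|Q_B)\le\mathbb E_B\sum_{t\in B}\mathbb E_\mu D\big(\mu_{Y_t|Y_{<t}}\|Q_t\big)=(1-\theta)D(\mu\|Q).$$

Third, if $\theta_0$ is small enough, then $V'_w=V_w\Gamma^2$ satisfies

$$\int (V'_w)^\kappa\,V_w^{1-\kappa}\le e^{b|S|N\theta^2}. \tag{10}$$

To check this, note that the integral factorizes over time. Only the at most $|S|N$ times covered by $S$ contribute. Put $\theta'=1-(1-\theta)^2\le2\theta$.

In case (D), the factor at time $t$ is $\mathbb E(1+\zeta)^\kappa$ under $V_{w,t}$, where $\zeta=\theta'(Q_t/V_{w,t}-1)$. The variable $\zeta$ has mean zero and range at most $2\theta/\omega$. Since $1+\zeta\le e^\zeta$, Hoeffding's lemma bounds the factor by $\exp(\kappa^2\theta^2/(2\omega^2))$.

In case (G), $V'_{w,t}=\mathcal N((1-\theta)x_t,1+z_t)$ with $z_t=\theta'(\nu_t-1)=O(\theta)$. The factor equals

$$(1+z_t)^{(1-\kappa)/2}\big(1-(\kappa-1)z_t\big)^{-1/2}\exp\Big(\frac{\kappa(\kappa-1)\theta^2x_t^2}{2(1-(\kappa-1)z_t)}\Big).$$

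Choose $\theta_0$ so that $(\kappa-1)z_t\le1/2$. The terms linear in $z_t$ cancel in the logarithm, which is therefore $O(\theta^2(1+x_t^2))$. Summing over $t$ proves (10).

**Step 4: Competitors at the noisier output.** By (7) and Fano's inequality,

$$\mathbb E\,D(P_{Y|U}\|Q)=\mathbb E\,D(V_w\|Q)-I(w;Y|U)\le N(\rho+\sigma)+o(N).$$

Let $\xi=\log(P_{Y'|U}(Y'|U)/Q(Y'))$. By (9),

$$\mathbb E\,\xi\le N(1-\theta)(\rho+\sigma)+o(N)=N(\rho-\theta\sigma)+o(N).$$

The negative part of $\xi$ has mean at most one, because $\mathbb Ee^{-\xi}\le1$. Markov's inequality for the positive part shows that $\xi\le N(\rho-\theta\sigma/2)$ with probability bounded away from zero. On this event,

$$\Gamma h_U(Y')=P_U(U)\,e^{\xi}\le e^{-N\theta\sigma/2+o(N)}.$$

On the other hand, $\Gamma h$ is the density of $Y'$, so $\mathbb P[\Gamma h(Y')<2/N]\le2/N$. Hence, for some constant $a'>0$ and all large $N$,

$$\mathbb P\big[\Gamma h_{-U}(Y')\ge1/N\big]\ge2a' .$$

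**Step 5: Back to the actual output.** We have $\Gamma^2h_{-U}(Y)=\mathbb E[\Gamma h_{-U}(Y')\,|\,w,Y]$. Step 4 therefore implies

$$\mathbb P\big[\Gamma^2h_{-U}(Y)\ge a'/N\big]\ge a' . \tag{11}$$

By reversibility and Hölder's inequality,

$$\Gamma^2h_{-u}=\frac1{|\mathcal W|}\sum_{w:\,U(w)\ne u}\frac{V'_w}{Q}\le h_{-u}^{1-1/\kappa}\,\tilde h^{1/\kappa},\qquad \tilde h:=\frac1{|\mathcal W|}\sum_w\frac{(V'_w)^\kappa V_w^{1-\kappa}}{Q}.$$

By (10), $\mathbb E[\tilde h(Y)/h(Y)]\le e^{b|S|N\theta^2}$. Markov's inequality and (8) then give $\tilde h(Y)\le\exp(N\sigma+b|S|N\theta^2+o(N))$ whp. Combining this with (11), we obtain

$$h_{-U}(Y)\ge\exp\Big(-N\,\frac{\sigma+b|S|\theta^2}{\kappa-1}-o(N)\Big) \tag{12}$$

with probability at least $a'-o(1)$.

**Step 6: The incorrect-decoding probability.** Let $\hat U(y)$ be the receiver's output on $S_0$ when it reports no collision. The probability that this output is wrong is

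$$\int_{\text{no collision}}h_{-\hat U(y)}(y)\,dQ(y)\ \ge\ \mathbb E\Big[\frac{h_{-U}(Y)}{h_U(Y)}\,\mathbf 1\{\hat U(Y)=U\}\Big]. \tag{13}$$

With probability at least $a'-o(1)$, the receiver is correct and both (8) and (12) hold. Since $h_U\le h$, it follows that

$$E\le\sigma+\frac{\sigma+b|S|\theta^2}{\kappa-1},$$

which implies (6). ∎

*Proof of Theorem 1.* Suppose that $E>0$ is achievable, and let $f$ be the limiting information vector of the first slot. Lemma 1 gives $R(A)\le f(A)$ for all $A$. If $\boldsymbol R$ is on the boundary, equality must hold for some nonempty $A$. Apply (6) with $S=S_0$ equal to the first packets of the users in $A$. Letting $\sigma\downarrow0$ gives $E\le0$, a contradiction.

For the second assertion, let $S=S_0$ be the first round, so that $s(S)\le\delta$. Taking $\kappa=2$ and $\sigma\downarrow\delta$ gives $E\le2\delta+bK\delta^2/(C_\Sigma-\delta)^2$. This is at most $3\delta$ for small $\delta$. ∎

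## Appendix B: Proof of Theorem 2

**Achievability.** Fix a profile, and draw all codeword and filler symbols independently according to it. In case (D), convex combinations are realized by subdividing the segments. In case (G), use Gaussian symbols with variances slightly below $\pi_{kj}$, and condition each codeword on its energy constraint. The constraint holds whp, so the conditioning multiplies each codeword density by at most two. The reduction in variance is sent to zero at the end.

Following Forney [5], the receiver outputs $w$ if

$$\sum_{w'\ne w}V_{w'}(Y)\le e^{-NE}\,V_w(Y), \tag{14}$$

and reports a collision if no $w$ qualifies. Summing (14) over the decoding regions gives $P_{\rm i}\le e^{-NE}$ for every codebook.

Let $w$ be transmitted. Let $Z_S$ be the sum of $V_{w'}(Y)/V_w(Y)$ over the tuples $w'$ that differ from $w$ exactly on $S$. Let $A_t$ be the set of users whose packet at time $t$ is in $S$. For $0<\beta\le1$, define

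$$\imath_{\beta,S}=\sum_t\log\frac{W(Y_t|X_t)^\beta}{\mathbb E_{X'}\,W(Y_t|X'_{A_t},X_{A_t^c,t})^\beta}, \tag{15}$$

where $X'$ is an independent sample of the input law at time $t$.

By the weak law of large numbers, $\imath_{\beta,S}/N$ converges in probability to a constant $I_\beta(S)$. In particular, $I_1(S)=R(S)+\sigma_f(S)$. Subadditivity of $x^\beta$ gives

$$\mathbb E[Z_S^\beta\,|\,X,Y]\le\exp\big(NR(S)-\imath_{\beta,S}+o(N)\big).$$

The frame has finitely many subsets $S$. By Markov's inequality, the transmitted tuple satisfies (14) whp whenever

$$E<\min_S\ \sup_{0<\beta\le1}\frac{I_\beta(S)-R(S)}{\beta}. \tag{16}$$

Some deterministic code sequence then has $P_{\rm c}\to0$. Taking $\beta=1$ proves (2).

**Converse.** Let $E>0$ be achievable for infinitely many $L$. For each such $L$, form the limits $f_{\ell j}$ of Appendix A and average them over $1\le\ell\le L$. In case (G), average the powers instead. This yields a profile $f^{(L)}$. Along a subsequence of $L$, these profiles converge to a profile $f$.

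Fix a finite set $S$. There are $L-O(1)$ translates of $S$ by whole rounds inside the frame. The average of $s(\cdot)$ over these translates is at most $\sigma_{f^{(L)}}(S)+O(1/L)$. This follows from linearity in case (D) and from concavity of $\mathsf C$ in case (G).

Every translate has $s\ge0$, so $f$ is feasible. If $\sigma>\sigma_f(S)$, then for large $L$ some translate has $s<\sigma$. Lemma 1 now shows that

$$\text{(6) holds whenever }\ \sigma_f(S)<\sigma\le\theta_0R(S_0). \tag{17}$$

Choose $\sigma>\liminf_{|S|\to\infty}\sigma_f(S)$. Apply (17) with $S_0=S$ to larger and larger sets with $\sigma_f(S)<\sigma$. Since $R(S)\ge|S|\min_kR_k$, the last term of (6) tends to zero. Hence $E\le\kappa\sigma/(\kappa-1)$. Letting $\kappa\to\infty$ and decreasing $\sigma$ proves (3). ∎

## Appendix C: Proofs of Theorems 3 and 4

For any profile, the slack of $m$ consecutive rounds is

$$m\Big(\sum_j\lambda_jf_j([K])-R([K])\Big)+O(1).$$

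A feasible profile therefore has $\sum_j\lambda_jf_j([K])\ge R([K])$. When $R([K])=C_\Sigma$, this forces

$$f_j([K])=C_\Sigma\quad\text{for every }j. \tag{18}$$

In case (D), the reason is that each term is at most $C_\Sigma$. In case (G), it follows from the power constraints and strict concavity.

*Proof of Theorem 3.* Order the packets by starting time, so that only neighbors overlap. Under an optimal profile with $R_1+R_2=C_\Sigma$, a segment with both packets in $S$ contributes zero to (1). The slack of a run of consecutive packets thus comes from its two end segments.

| First packet | Last packet | Slack |
|---|---|---|
| user 1 | user 1 | $I_1-R_1$ |
| user 2 | user 2 | $I_2-R_2$ |
| user 1 | user 2 | $\tau\Delta_1$ |
| user 2 | user 1 | $(1-\tau)\Delta_2$ |

The slack of a general set is the sum over its maximal runs. Also $J\ge0$, because $\boldsymbol R$ is in the capacity region. A profile attaining (4) therefore has $\inf_S\sigma_f(S)=J$, and (2) gives $E_L\ge J$.

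Each row of the table occurs for arbitrarily long runs, and every feasible profile is optimal by (18). Hence (3) gives $\limsup_LE_L\le J$. This proves (a).

For (b), apply (17) to the same long runs, with $S_0$ equal to their user-1 packets. Then $R(S_0)$ still grows linearly in $|S|$, so the same upper bound follows. The lower bound is inherited from (a).

For (c), suppose that $E>0$ is achievable for infinitely many $L$. Take the feasible profile from Appendix B, and put $\bar f=\tau f_1+(1-\tau)f_2$. Feasibility gives $R(A)\le\bar f(A)$ for all $A$. We claim that $\bar f(\{k\})=R_k$ for some $k$.

In case (G), some $R_k$ equals $\mathsf C(P_k)\ge\bar f(\{k\})$, which proves the claim. In case (D), suppose that both individual inequalities are strict. Mixing $\bar f$ with a small amount of a vector attaining $C_\Sigma$ then makes all three inequalities strict. This is impossible on the boundary.

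A single packet of user $k$ thus has zero slack. Now (17) with $\sigma\downarrow0$ contradicts $E>0$. ∎

*Proof of Theorem 4.* (a) Uniform inputs give $f_j(A)=C_\Sigma$ for all nonempty $A$, and no profile gives more. Under uniform inputs every term of (1) is nonnegative, and the run $\{a,\dots,b\}$ has slack

$$C_\Sigma(1+t_b-t_a)-R(\{a,\dots,b\}).$$

In particular $J\ge0$. For a general $S$, split the time covered by $S$ into connected components. A component with first packet $a$ and last packet $b$ contributes at least the displayed amount. Hence $\inf_S\sigma_f(S)=J$.

Replacing $b$ by $b+K$ leaves the displayed amount unchanged. The value $J$ is therefore attained by arbitrarily large sets, and Theorem 2 gives the result.

(b) By (18) and uniqueness, the only feasible profile uses the optimal law everywhere. All terms of (1) are then nonnegative. If $S$ contains a nonempty proper part of round $\ell$, segment $(\ell,K)$ alone contributes at least $(1-\tau_K)\gamma\ge J$.

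Otherwise $S$ is a union of whole rounds. Each maximal block of consecutive rounds contributes

$$\sum_{k<K}\lambda_k\big[f([k])+f([K]\setminus[k])-C_\Sigma\big]=J,$$

whatever its length. Here we used $f(A)+f(A^c)-f([K])=I(X_A;X_{A^c}|Y)$ for independent inputs. Theorem 2 again gives the result. ∎

## Appendix D: Proof of Theorem 5

Put $\beta=\sqrt{(e^{2r}-1)/P}\in(0,1)$. Then $r=\mathsf C(\beta^2P)$ and $\bar E=P(1-\beta)$.

**Upper bounds.** Fix all messages but one, at values that increase $P_{\rm c}$ and $P_{\rm i}$ by a factor of at most three. A single-user receiver can simulate the rest of the frame. Hence $E_L\le E^{\rm su}$.

Now take a single-user code sequence that decodes correctly whp. Let $X$ be the codeword and $Y=X+Z$ the output. Fix $t>1/\beta$, so that $\mathsf C(P/t^2)<r$. Draw a second message from the posterior given $Y^{(t)}=X+tZ$, and call its codeword $X'$. By the strong converse for the Gaussian channel with a maximal power constraint [15], the two messages differ whp.

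The pairs $(X',Y^{(t)})$ and $(X,Y^{(t)})$ have the same law. So both $\|Y^{(t)}-X'\|^2$ and $\|Y^{(t)}-X\|^2$ equal $t^2N+o(N)$ whp. With $d=X-X'$, this gives

$$\|d\|^2+2t\langle d,Z\rangle=o(N).$$

At the actual output we therefore have, whp,

$$\log\frac{W^N(Y|X)}{W^N(Y|X')}=\frac{\|d\|^2}2+\langle d,Z\rangle=\frac{\|d\|^2}2\Big(1-\frac1t\Big)+o(N).$$

Also $\mathbb E\|d\|^2=2\,\mathbb E\|X-\mathbb E[X|Y^{(t)}]\|^2\le2NP$. For any $\eta>0$, it follows that $\|d\|^2\le2NP(1+\eta)$ with probability at least $\eta/(1+\eta)$.

Keeping only this competitor in (13) yields $E^{\rm su}\le P(1+\eta)(1-1/t)$. Let $\eta\downarrow0$ and $t\downarrow1/\beta$.

**Lower bound.** Use constant powers in (16). For a single packet, Gaussian integration gives

$$I_\beta=\mathsf C(\beta P)+\frac{\beta P(1-\beta)}{2(1+\beta P)}.$$

Since $\log(x/y)\ge(x-y)/x$, we get $(I_\beta-r)/\beta\ge\bar E/(1+\beta P)$. This exceeds the claimed bound.

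For sets of $m\ge2$ packets, we take the parameter in (16) equal to one and bound the slack. Number the packets by starting time. The segments correspond to the blocks $B$ of $K$ consecutive integers, and

$$\sigma_f(S)=\frac1K\sum_B\psi(|S\cap B|),\qquad \psi(j)=\mathsf C(jP)-jr .$$

The function $\psi$ is concave, with $\psi(0)=\psi(K)=0$. Hence there are $\alpha_i\ge0$ such that

$$\psi(j)=j\psi(1)-\sum_{i=1}^{K-1}\alpha_i(j-i)^+,\qquad K\psi(1)=\sum_{i=1}^{K-1}\alpha_i(K-i).$$

The sum $\sum_B(|S\cap B|-i)^+$ counts pairs consisting of a block and $i+1$ successive elements of $S$ inside it. It is at most $(m-i)^+(K-i)$, with equality when $S$ is a run. Since $\sum_B|S\cap B|=Km$,

$$\sigma_f(S)\ge\frac1K\sum_i\alpha_i(K-i)\min(m,i).$$

The right side is nondecreasing in $m$. So $\sigma_f(S)$ is at least the slack of two consecutive packets, which is

$$\sigma_2=\frac{2\psi(1)+(K-1)\psi(2)}{K}.$$

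It remains to bound $\sigma_2$. From

$$\psi(j)=\int_0^P\frac{j(K-j)x}{2(1+jx)(1+Kx)}\,dx$$

we obtain $(K-1)\psi(2)\ge2(K-2)\psi(1)(1+P)/(1+2P)$. Moreover,

$$\psi(1)=\mathsf C(P)-\mathsf C(\beta^2P)\ge\frac{P(1-\beta^2)}{2(1+P)}.$$

These two bounds give

$$\sigma_2\ge\frac{\bar E}{1+2P}\cdot\frac{(K-1)(1+\beta)}{K}.$$

Finally, $\beta^2P\ge2r\ge P/(1+KP)$. Thus

$$\beta\ge\frac1{1+KP/2}\ge\frac1{(K-1)(1+P)},$$

and so $(K-1)(1+\beta)\ge K/(1+P)$. This completes the proof. ∎

## Appendix E: Proof of Theorem 6

Choose $E'$ with $E<E'<\inf_S\sigma_f(S)$. Choose $q$ and the maps $\phi_k$ so that the induced input laws still give slack greater than $E'$ to every nonempty set of packets in the frame. Draw $G$ uniformly, and draw the fillers independently from these input laws.

A *candidate* is a linearly independent tuple $\hat v=(\hat v_p)$ of vectors of the form (5), one for each packet, whose options lie in $\mathcal R$. It *passes* if both of the following conditions hold.

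**(i)** For every nonempty $S$, the statistic $\imath_{1,S}$ of (15), computed from the candidate's codewords, is at least $N(R(S)+E')$.

**(ii)** $V_{\hat v}(Y)\ge e^{NE'}V_{v'}(Y)$ for every tuple $v'\ne\hat v$ whose vectors have first coordinate one and lie in the span of $\hat v$.

The receiver outputs a candidate if it is the only one that passes, and reports a collision otherwise. Since $q$, $K$ and $L$ are fixed, condition (ii) involves $O(1)$ tuples.

**Wrong outputs.** Fix any transmitted tuple $v$, with options inside or outside $\mathcal R$, and a candidate $\hat v\ne v$. Order the packets by their starting times, which are distinct. Call packet $p$ a *pivot* if $\hat v_p$ is outside the span of all the transmitted vectors and the earlier candidate vectors. Let $S$ be the set of pivots. A nonpivot has $O(1)$ possible values given the earlier vectors. Hence there are $O(e^{NR(S)})$ candidates with pivot set $S$.

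Suppose first that $S\ne\emptyset$. Condition on the transmitted codewords, the fillers and $Y$. The candidate's pivot codewords are then independent and uniform on $\mathbb F_q^N$.

The $i$th symbol of a nonpivot is a linear combination of the $i$th symbols of transmitted codewords and of earlier pivots. Those pivot symbols occupy strictly earlier times. Given the pivot symbols before time $t$, the nonpivot symbols at time $t$ are therefore fixed, while the pivot symbols at time $t$ are independent and uniform.

It follows that each successive factor of $\exp(\imath_{1,S})$ has conditional mean one. By Markov's inequality, (i) holds with probability at most $e^{-N(R(S)+E')}$.

Suppose next that $S=\emptyset$. The $KL$ independent vectors of $\hat v$ lie in the span of $v$, so the two spans coincide. Thus $v$ is one of the tuples in (ii). Summing (ii) over the outputs at which it holds shows that $\hat v$ passes with probability at most $e^{-NE'}$.

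A union bound now shows that some candidate other than $v$ passes with probability $O(e^{-NE'})$. When the transmitted options lie outside $\mathcal R$, this accounts for every candidate.

**Collisions in the operation region.** The rates are positive, so the transmitted vectors are linearly independent whp. Given such vectors, all their codeword symbols are independent and uniform. The transmitted tuple then satisfies (i) whp, by the weak law of large numbers.

For (ii), fix a tuple $v'\ne v$ as in that condition, and let $S'=\{p:v'_p\ne v_p\}$. Write $v'_p=\sum_{p'}a_{pp'}v_{p'}$. The first coordinates give $\sum_{p'}a_{pp'}=1$. For $p\in S'$, some $a_{pp'}$ with $p'\ne p$ is therefore nonzero. The $i$th symbols of $v_pG$ and $v'_pG$ are thus independent and uniform.

Because the offsets are distinct, the packets present at any one time use distinct columns of $G$. So the input $X'_t$ produced by $v'$ is distributed as $X_t$ with the symbols of the packets in $S'$ independently resampled. Jensen's inequality gives

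$$\mathbb E\log\frac{V_v(Y)}{V_{v'}(Y)}\ge\mathbb E\,\imath_{1,S'}=NI_1(S')+o(N),\qquad I_1(S')>E'.$$

This log-likelihood ratio is a sum of bounded terms. Each term depends on at most $K$ columns of $G$, and each column enters at most $KL$ terms. Its variance is therefore $O(N)$, and (ii) holds whp.

Finally, there are finitely many coding vectors. By Markov's inequality, one choice of $G$ and fillers satisfies all the above bounds, averaged over messages, up to a constant factor. The gap $E'-E$ absorbs that factor. ∎
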